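# The Longest Detour: A Cube-Root Law for Knothe–Rosenblatt Transport in the Worst Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Taking a subspace detour through a line, and repeating the operation inside every fiber, produces the Knothe–Rosenblatt (KR) transport of an orthonormal basis. Its cost depends on that basis, and it has been proposed to select detours by minimizing over bases. We ask what the *most expensive* basis measures. Between a standard Gaussian and $n$ independent copies of any measure $\nu$ on $\mathbb R^d$ with finite second moment, we prove that the largest cost per copy converges to $d+\int|y|^2d\nu-2d\sigma$, where $\sigma^2$ is the entropy power of $\nu$. The dimensional Talagrand inequality thus becomes an asymptotic equality for every measure, and one explicit random basis attains the limit for all of them. We then find the exact order of the correction. For strongly log-concave, log-smooth laws on the line whose varentropy differs from the Gaussian one, the largest total cost falls short of the entropy bound by $\Theta(n^{1/3})$. For the canonical, Hadamard and uniformly random bases the shortfall is of order $n$.

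## 1 Introduction

Triangular maps transport one measure onto another using only one-dimensional rearrangements. Unlike the Monge map, they depend on a choice of coordinates. Muzellec and Cuturi [12] placed them in a family of *subspace detours*, showed that the KR cost between Gaussians is the squared distance between Cholesky factors, and treated the orthonormal basis as a variable over which the cost of a detour can be minimized. Adversarial choices of subspaces have been studied for projected costs [14], but apparently not for the full cost of a detour. How long can a detour be, and which bases make it longest?

**Triangular Maps and Entropy.** Talagrand [18] used the KR map to prove $W_2^2(\gamma_d,\nu)\le 2\,\mathrm{KL}(\nu|\gamma_d)$. The dimensional form of this inequality [1, 2] is

$$W_2^2(\gamma_d,\nu)\le \mathcal T(\nu):=d+\int|y|^2d\nu-2d\,\sigma(\nu),\qquad \sigma(\nu):=\frac{e^{h(\nu)/d}}{\sqrt{2\pi e}} .$$

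Both sides are additive under tensor powers, so a strict inequality has a gap linear in the number of copies. On Wiener space, causal transport turns Talagrand's inequality into an identity [10], but there the innovations are Gaussian from the outset.

In discrete time, entropy power bounds nonlinear prediction errors from below [9, 17], and equality requires white Gaussian innovations [6]. Conditional central limit theorems are known for Gaussian random projections [15] and for the Hadamard basis [11]. They do not make the conditional variances equal along the basis, and we show that these bases leave a linear gap.

**Our approach.** We orthonormalize the rows of a Gaussian matrix whose entries vanish above a staircase slightly above the diagonal. This shape is inspired by spatial coupling in compressed sensing [5]. For every $\nu\in\mathcal P_2(\mathbb R^d)$, including singular measures, such a basis has KR cost $n\mathcal T(\nu)-o(n)$. Our main result is the sharper estimate

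$$\sup_V \mathrm{KR}_V(\gamma_n,\nu^{\otimes n})=n\mathcal T(\nu)-\Theta(n^{1/3}),$$

valid for $\nu=e^{-U}dy$ on $\mathbb R$ with $0<c_0\le U''\le C_0$ and $\operatorname{Var}_\nu U\ne\frac12$. It combines a construction with an obstruction that applies to every orthonormal basis. We know of no earlier estimate of this correction in either direction.

**Paper Structure.** Section 2 relates KR costs to prediction errors. Section 3 introduces staircase bases and gives the limit for general measures. Section 4 establishes the cube-root law. The two longer proofs are in the supplementary material.

**Notations.** $\gamma_N$ is the standard Gaussian measure on $\mathbb R^N$. The differential entropy is $h$, with $h=-\infty$ for measures that have no density. $P_E$ is the orthogonal projector onto $E$, $\ominus$ denotes orthogonal complement within a subspace, and $\|\cdot\|$ is the Frobenius norm. We identify $\mathbb R^r$ with the span of the first $r$ coordinates. Positive constants $c,C$ may depend on $\nu$ and change from line to line, but never depend on $n$ or on the basis.

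## 2 Triangular Transport: Costs, Entropy Power and Prediction Errors

**Knothe–Rosenblatt Plans.** Let $\nu\in\mathcal P_2(\mathbb R^d)$, $\sigma=\sigma(\nu)$, $N=nd$ and $Y\sim\nu^{\otimes n}$. The mean of $\nu$ contributes equally to transport costs and to $n\mathcal T(\nu)$, so we take $\nu$ centered. For an orthonormal basis $V=(\theta_1,\dots,\theta_N)$, put

$$w_t=\langle\theta_t,Y\rangle,\quad E_t=\operatorname{span}(\theta_1,\dots,\theta_t),\quad v_t=\mathbb E\operatorname{Var}(w_t\mid w_{<t}),\quad h_t=h(w_t\mid w_{<t}).$$

The KR plan generates $w$ from $x\sim\gamma_N$ by $w_t=\tau_t(x_t;w_{<t})$. Here $\tau_t(\cdot\,;w_{<t})$ is the nondecreasing map from $\gamma_1$ to the conditional law of $w_t$. The cost is $\mathrm{KR}_V(\gamma_N,\nu^{\otimes n})=\mathbb E|x-w|^2$, and the *deficit* of $V$ is

$$\Delta(V):=n\mathcal T(\nu)-\mathrm{KR}_V(\gamma_N,\nu^{\otimes n})=2\sum_{t=1}^N\big(\mathbb E[x_tw_t]-\sigma\big).$$

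**Lemma 1.** *For every basis, $0\le\Delta(V)\le2\sum_t(\sqrt{v_t}-\sigma)$, and*

$$\sum_t\mathbb E\big(w_t-\mathbb E[w_t\mid w_{<t}]-\sigma x_t\big)^2=\sum_t v_t-N\sigma^2-\sigma\Delta(V).\tag{1}$$

*Proof.* Since $x_t$ is independent of $w_{<t}$, subtracting $\mathbb E[w_t\mid w_{<t}]$ from $w_t$ does not change $\mathbb E[x_tw_t]$. This gives (1), and the upper bound follows from Cauchy–Schwarz.

The lower bound is Talagrand's argument. It is clear if $\sigma=0$, because $\tau_t$ is nondecreasing. Otherwise, integration by parts, Jensen's inequality and a change of variables give

$$\mathbb E[x_tw_t]\ge\mathbb E\tau_t'\ge e^{\mathbb E\log\tau_t'}=e^{h_t}/\sqrt{2\pi e}.$$

We conclude using $\sum_th_t=nh(\nu)$ and the arithmetic–geometric mean inequality. ∎

**The Gaussian Case.** For $\nu=\mathcal N(0,B)$ with $B\succ0$ and $n=1$, the cost is $\|I-\operatorname{chol}(V^\top BV)\|^2$ [12, Section 4]. Some basis makes the diagonal of this Cholesky factor constant [7, 8], and its deficit is zero. For a non-Gaussian target, the basis must also make the conditional laws nearly Gaussian.

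**Entropies of Projections.** When $P_EY$ has density $p_E$ on $E$, we write $F_E=-\log p_E(P_EY)$ and $H(E)=\mathbb EF_E$. Thus $H(E_t)=h_1+\dots+h_t$.

**Well-Conditioned Measures.** A density on a Euclidean space is *well-conditioned* if its negative logarithm is $C^2$, with Hessian between $c_0I$ and $C_0I$, where $c_0>0$. We use the following classical facts.

- Products, marginals and conditionals on affine subspaces obey the same bounds. The Poincaré inequality $\operatorname{Var}f\le c_0^{-1}\mathbb E|\nabla f|^2$ holds [3].
- The covariance lies between $C_0^{-1}I$ and $c_0^{-1}I$. In dimension $m$, the density is at most $(C_0/2\pi)^{m/2}$.
- In dimension one, the monotone map from $\gamma_1$ has derivative in $[C_0^{-1/2},c_0^{-1/2}]$ [4].

If $Z$ has a well-conditioned density $e^{-W}$, then $\mathbb E[Z\mid P_EZ]$ is a $C$-Lipschitz function of $P_EZ$. Indeed, its $E^\perp$ component has differential $-\operatorname{Cov}(P_{E^\perp}Z,P_E\nabla W(Z)\mid P_EZ)$. By the Poincaré inequality, this has operator norm at most $C_0/c_0$.

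## 3 Building Long Detours from Staircase Matrices

**Definition 1 (Staircase Bases).** Let $r_1\le\dots\le r_N=N$ be integers with $r_t\ge t$. Let $g_t$ be independent standard Gaussian vectors in $\mathbb R^{r_t}$, independent of $Y$. The *staircase basis* is the Gram–Schmidt orthonormalization of $g_1,\dots,g_N$. Its *reservoir* at step $t$ is $K_t=\mathbb R^{r_t}\ominus E_{t-1}$, of dimension $L_t=r_t-t+1$.

Given the preceding rows, $\theta_t$ is uniform on the unit sphere of $K_t$. The choice $r_t=t$ gives the canonical basis up to signs, and $r_t=N$ gives a uniformly random basis.

The quantities $v_t,h_t,H(E_t)$ are computed with the basis fixed, and a bar denotes their average over the basis. Put

$$\mathcal F_t=\sigma(g_{\le t},w_{\le t}),\qquad m_t=\mathbb E[Y\mid\mathcal F_t],\qquad \xi_t=P_{K_t}(Y-m_{t-1}).$$

Averaging over $\theta_t$ gives

$$\bar v_t=\mathbb E|\xi_t|^2/L_t.\tag{2}$$

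**From Entropy to Variance.** We need to bound a variance from above by an entropy, which is the reverse of the usual inequality. The next lemma serves this purpose. The idea of writing a squared density with two copies and then integrating out the Gaussian matrix appears in Reeves [15].

**Lemma 2 (Two-Replica Inequality).** *Let $Z$ have a density on a Euclidean space. Let $G$ be independent of $Z$, of rank $s$ almost surely, with $s$ independent rows. Assume that the $j$-th row is standard Gaussian on a subspace $M_j$, with $M_-\subset M_j\subset M_+$. Let $p_G$ be the density of $u=GZ$ given $G$, and let $Z'$ be a conditionally independent copy of $Z$ given $(G,u)$. Put*

$$D=\tfrac14|P_{M_-}(Z-Z')|^2,\qquad S=\tfrac14|P_{M_+}(Z+Z')|^2 .$$

*Then*

$$\mathbb E\Big[p_G(u)\,(4\pi D)^{s/2}\,e^{|u|^2/(4S)}\Big]\le1.$$

*Proof.* We have $S>0$ almost surely, because $u=G(Z+Z')/2\neq0$. Let $f$ be the density of $Z$, and fix $z$. Only the set where $G$ has rank $s$ and $P_{M_-}(z-z')\ne0$ contributes. On this set, $(G,z')\mapsto G(z-z')$ is a submersion in each variable separately. By the coarea formula, the measure $\delta_0(G(z-z'))f(z')\,dz'\,\mathbb P(dG)$ can be integrated there in either order.

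Integrating first in $z'$ yields $p_G(Gz)$ times the conditional law of $Z'$. Integrating first in $G$ therefore bounds the expectation by

$$\iint f(z)f(z')\,(4\pi D)^{s/2}\,\varrho_{z-z'}(0)\;\mathbb E\big[e^{|Gz|^2/(4S)}\,\big|\,G(z-z')=0\big]\,dz\,dz',$$

where $\varrho_y$ is the density of $Gy$. We have $\varrho_{z-z'}(0)\le(8\pi D)^{-s/2}$. Under the conditioning, the entries of $Gz=G(z+z')/2$ are independent centered Gaussians of variance at most $S$. The conditional expectation is thus at most $2^{s/2}$, and the integral is at most $1$. ∎

**Proposition 1 (Cost of the Longest Detour).** *Let $q=\lceil n^{1/3}\rceil$, and let $V_n$ be the staircase basis with*

$$r_t=d\min\big(n,\;j+\lfloor(j-1)/q\rfloor\big),\qquad j=\lceil t/d\rceil .$$

*For every $\nu\in\mathcal P_2(\mathbb R^d)$, we have $N^{-1}\sum_t\bar v_t\to\sigma(\nu)^2$ and $\mathbb E\Delta(V_n)=o(n)$. In particular,*

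$$\lim_{n\to\infty}\frac1n\sup_V\mathrm{KR}_V(\gamma_{nd},\nu^{\otimes n})=\mathcal T(\nu).$$

The proof is in Section 5.1. The law of $V_n$ does not involve $\nu$. By (1), the KR map in this basis is asymptotically a dilation followed by a shear: $w_t$ equals $\sigma x_t$ plus a function of $x_{<t}$, up to a vanishing average squared error.

**Relation with Relative Entropy.** Appending independent standard Gaussian coordinates to both measures does not affect $W_2$. It can lengthen the longest detour, and the limiting cost is the bound in Talagrand's original inequality.

**Corollary 1.** *For every $\nu\in\mathcal P_2(\mathbb R^d)$,*

$$\sup_{m,n,V}\ \frac1n\,\mathrm{KR}_V\big(\gamma_{n(d+m)},(\nu\otimes\gamma_m)^{\otimes n}\big)=2\,\mathrm{KL}(\nu|\gamma_d).$$

*Proof.* By Lemma 1 and Proposition 1, the supremum for fixed $m$ is

$$\mathcal T(\nu\otimes\gamma_m)=\int|y|^2d\nu-d+2(d+m)\big(1-\sigma^{d/(d+m)}\big).$$

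This increases to $\int|y|^2d\nu-d-2d\log\sigma=2\,\mathrm{KL}(\nu|\gamma_d)$, including when $\sigma=0$. ∎

## 4 The Cube-Root Law for the Deficit

In this section $d=1$ and $\nu=e^{-U}dy$ is well-conditioned. The cheapest basis is then the canonical one, with cost $nW_2^2(\gamma_1,\nu)$. We now locate the other end of the range.

**Selecting the Staircase.** Heuristically, a reservoir of dimension $L$ loses $1/L$ per step, because the conditional laws are not exactly Gaussian with a fixed variance. Changing its dimension loses $(dL/dt)^2$ per step, because this moves the variance away from $\sigma^2$. The two losses balance when $L$ grows like $t^{2/3}$.

**Proposition 2 (Upper Bound).** *Let $V_n^\star$ be the staircase basis with $L_t=\lceil\min(t,n+1-t)^{2/3}\rceil$. For every well-conditioned $\nu$ on $\mathbb R$,*

$$\sigma\,\mathbb E\Delta(V_n^\star)\le\sum_t\bar v_t-n\sigma^2\le Cn^{1/3}.$$

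The proof is in Section 5.2.

**An Obstruction in Every Basis.** Gaussian targets have zero deficit, so a lower bound must exclude them. We use the varentropy $\kappa=\operatorname{Var}_\nu U$, which equals $\frac12$ for every Gaussian. For example, $U(y)=y^2/2+\lambda\cos y+\mathrm{const}$ has $\kappa=\frac12-\lambda/(4\sqrt e)+O(\lambda^2)$.

**Proposition 3 (Lower Bound).** *If $\nu$ is well-conditioned and $\kappa\ne\frac12$, then $\Delta(V)\ge cn^{1/3}$ for all large $n$ and every orthonormal basis $V$ of $\mathbb R^n$.*

*Proof.* Put $\ell_t=\log(\tau_t'/\sigma)$ and $\Lambda=\sum_t\mathbb E\ell_t^2$. The change of variables formula gives

$$F_{E_t}=\sum_{j\le t}\big(\tfrac12x_j^2+\ell_j\big)+t\log(\sqrt{2\pi}\,\sigma),\qquad H(E_t)-th(\nu)=\sum_{j\le t}\mathbb E\ell_j.\tag{3}$$

The $\ell_t$ are uniformly bounded and $\sum_{t\le n}\mathbb E\ell_t=0$. Hence

$$\Delta(V)=2\sigma\sum_t\mathbb E\big(e^{\ell_t}-1-\ell_t\big)\ge c\Lambda .$$

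Write $P=P_{E_t}$, $P^\perp=I-P$ and

$$b_t=\sum_{i\ne j}P_{ij}^2=\sum_iP_{ii}(1-P_{ii}).$$

If $A$ is a diagonal matrix with i.i.d. entries, expanding $P^\perp(A-\mathbb EA)P$ gives

$$\mathbb E\|P^\perp AP\|^2=\operatorname{Var}(A_{11})\,b_t.\tag{4}$$

*Step 1: a small deficit keeps $E_t$ close to a coordinate subspace.* We add a remainder term to Rioul's transport proof of the Zamir–Feder inequality [16]. Write $Y_i=\tau(Z_i)$, with $Z\sim\gamma_n$ and $\tau$ increasing, and let $A=\operatorname{diag}(\tau'(Z_i))$. Given $P^\perp Z$, the map $PZ\mapsto PY$ is strongly monotone, with Jacobian $PAP|_{E_t}$. Therefore

$$H(E_t)\ge h(PY\mid P^\perp Z)=th(\gamma_1)+\mathbb E\log\det(PAP|_{E_t}).$$

Let $y\in E_t$ be a unit eigenvector of $PAP$. The logarithm is strongly concave on the range of $\tau'$, so

$$\log\langle y,Ay\rangle-\langle y,(\log A)y\rangle\ge c\big(|Ay|^2-\langle y,Ay\rangle^2\big)=c\,|P^\perp Ay|^2 .$$

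Sum over an eigenbasis, and use (4) and $\mathbb E\log\tau'=h(\nu)-h(\gamma_1)$. Since $\nu$ is not Gaussian, $\operatorname{Var}\tau'>0$. With (3), we obtain

$$c\,b_t\le H(E_t)-th(\nu)\le\sqrt{n\Lambda}.\tag{5}$$

*Step 2: $F_{E_t}$ is close to a sum of independent terms.* Let $\rho=(U'(Y_i))_i$, whose entries are i.i.d. and centered. As a function of $Y$, the variable $R_t=F_{E_t}-\sum_iP_{ii}U(Y_i)$ has gradient

$$\big(\mathbb E[P\rho\mid PY]-P\rho\big)+(P-\operatorname{diag}P)\rho .$$

The second term has mean square $b_t\,\mathbb E\rho_1^2$. By the conditional Poincaré inequality and (4), the first has mean square at most $C\,\mathbb E\|P^\perp\operatorname{diag}(U''(Y_i))P\|^2\le Cb_t$. The Poincaré inequality for $Y$ now gives $\operatorname{Var}R_t\le Cb_t$.

*Step 3: every long window contributes to the deficit.* Put $b=\max_tb_t$, and consider $k$ consecutive indices $t<j\le t+k$. The projector $Q=P_{E_{t+k}}-P_{E_t}$ has rank $k$, and its squared off-diagonal entries sum to at most $4b$. Hence $k-4b\le\sum_iQ_{ii}^2\le k$. By Step 2, the standard deviation of $F_{E_{t+k}}-F_{E_t}$ is within $C\sqrt b$ of $\sqrt{\kappa k}$.

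Over the same window, $\sum_jx_j^2/2$ has standard deviation $\sqrt{k/2}$. Equation (3) and Cauchy–Schwarz give

$$\Big(k\sum_{t<j\le t+k}\mathbb E\ell_j^2\Big)^{1/2}\ge\big|\sqrt\kappa-\sqrt{1/2}\big|\sqrt k-C\sqrt b .$$

Choose $k=\lceil C_1(1+b)\rceil$ with $C_1$ large. Every window then contributes at least $c$, so $\Lambda\ge c\lfloor n/k\rfloor$. If $\Lambda\ge n^{1/3}$, we are done. Otherwise (5) gives $k\le Cn^{2/3}$, and again $\Lambda\ge cn^{1/3}$ for large $n$. ∎

**Corollary 2 (Cube-Root Law).** *If $\nu$ is well-conditioned and $\kappa\ne\frac12$, then*

$$\sup_V\mathrm{KR}_V(\gamma_n,\nu^{\otimes n})=n\mathcal T(\nu)-\Theta(n^{1/3}),\qquad \inf_V\sum_tv_t=n\sigma^2+\Theta(n^{1/3}).$$

*Proof.* Combine Propositions 2 and 3 with the inequality $\sigma\Delta(V)\le\sum_tv_t-n\sigma^2$ from (1). ∎

**Relation with Hadamard and Random Bases.** Step 1 shows that $\Delta(V)\ge c\,b_t^2/n$ for every non-Gaussian well-conditioned $\nu$. A Hadamard basis, in any order, has $b_{n/2}=n/4$. A uniformly random basis has $\mathbb Eb_t=t(n-t)/(n+2)$. Both therefore have deficit of order $n$, in expectation for the latter, as does the canonical basis.

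**Conclusion and Future Work.** The longest KR detour from a Gaussian to a tensor power measures entropy power, for every law with finite second moment. Under the assumptions of Corollary 2, the correction has exact order $n^{1/3}$. We have not determined its constant, its order for vector-valued copies, or the lower bound for non-Gaussian laws with $\kappa=\frac12$. The longest detour between two non-Gaussian measures also remains open.

## 5 Supplementary Material

### 5.1 Proof of Proposition 1

By Lemma 1 and Cauchy–Schwarz, it suffices to prove $\limsup N^{-1}\sum_t\bar v_t\le\sigma^2$.

**Smoothing.** Adding independent Gaussian noise to $Y$ can only increase each $v_t$, as one sees by conditioning on the noise. Lower semicontinuity of $\mathrm{KL}(\cdot|\gamma_d)$ and convergence of second moments give

$$\limsup_{\varepsilon\to0}\sigma\big(\nu*\mathcal N(0,\varepsilon I)\big)\le\sigma(\nu).$$

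We may therefore assume that $\nu$ is itself a convolution with $\mathcal N(0,\varepsilon I)$. Its density $f$ is then positive and bounded.

For a unit vector $\theta\perp E$, the entropy of $\langle\theta,Y\rangle$ given $P_EY$ is at least $\frac12\log(2\pi e\varepsilon)$. It is at most $C$, since the variance of $\langle\theta,Y\rangle$ is bounded. Hence

$$|H(E')-H(E)|\le C\dim(E'\ominus E)\qquad\text{for }E\subset E'.\tag{6}$$

**Concentration of the Log-Density.** Fix $E$ and resample one copy in $Y$, changing that copy by $\zeta\in\mathbb R^d$. Let $J$ be the old value of $F_E$ minus the new one. Given $Y$, the density of $\zeta$ is at most $\sup f$. For each fixed $y\in E$, we have $\mathbb E[p_E(P_EY+y)/p_E(P_EY)]=1$. It follows that

$$\mathbb Ee^{J-|\zeta|}\le(\sup f)\int_{\mathbb R^d} e^{-|z|}dz\le C .$$

Thus $\mathbb EJ_+^2\le C$, and $\mathbb EJ^2\le C$ because $J$ is symmetric. The Efron–Stein inequality gives $\operatorname{Var}F_E\le Cn$.

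By (6), resampling one row $g_j$ changes $H(E_t)$ by at most $C$. A second application of Efron–Stein gives, for the joint randomness of $Y$ and the basis,

$$\operatorname{Var}F_{E_t}\le Cn.\tag{7}$$

**Mean of the Log-Density.** Consider indices for which the minimum with $n$ in the definition of $r_t$ is inactive. The first $qd$ rows span $\mathbb R^{qd}$. Hence $E_{(j+q)d}=\mathbb R^{qd}\oplus E'$, where $E'$ is spanned by the next $jd$ rows with their first $qd$ entries erased. By independence, $H(E_{(j+q)d})=qh(\nu)+H(E')$.

Erasing $d$ more entries gives a subspace $E''$ distributed as $E_{jd}$, shifted by $q+1$ copies. The spaces $E'$ and $E''$ become equal when those $d$ coordinates are added to them. So (6) yields

$$\big|\mathbb EH(E_{(j+q)d})-\mathbb EH(E_{jd})-qh(\nu)\big|\le C.\tag{8}$$

Fix $\eta>0$. Let $\eta N\le t\le(1-\eta)N$, $s=dq\lceil n^{1/4}\rceil$ and $L=L_{t+1}$. All limits below are uniform in such $t$, and $o_P$ refers to convergence in probability. For large $n$, we have $L_j=j/q+O(1)$ for $j\le t+s$, so $\sqrt n\ll s\ll L$. Equations (6)–(8) give

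$$\frac{F_{E_{t+s}}-F_{E_t}}s=\tfrac12\log(2\pi e\sigma^2)+o_P(1).\tag{9}$$

**Two Replicas.** Apply Lemma 2 conditionally on $\mathcal F_t$, on the space $E_t^\perp$. Take $Z=Y-m_t$, and let the rows of $G$ be the projections of $g_{t+1},\dots,g_{t+s}$. Take $M_-=K_{t+1}$ and $M_+=\mathbb R^{r_{t+s}}\ominus E_t$.

The vector $u$ is a triangular affine function of $w_{t+1},\dots,w_{t+s}$. The diagonal entries are $|P_{K_j}g_j|$, whose squares are chi-square with $L_j\sim L$ degrees of freedom. By (9),

$$p_G(u)^{-2/s}=2\pi e\sigma^2L\,(1+o_P(1)).$$

By Markov's inequality, the variable in Lemma 2 is at most $n$ with probability at least $1-1/n$. Put $a=|u|^2/s$. Taking the power $2/s$ and using $e^{y-1}\ge y$ gives

$$\frac{Da}{S}\le2D\,e^{a/(2S)-1}\le\sigma^2L+o_P(L).\tag{10}$$

Given $Z$ and $\mathcal F_t$, the entries of $u$ are independent centered Gaussians of variance at least $|P_{M_-}Z|^2$. This last quantity has mean $O(L)$. Moreover, $M_+\ominus M_-$ is spanned by $O(s)$ coordinates. Hence $a\ge|P_{M_+}Z|^2-o_P(L)$. The same holds for $Z'$ by symmetry, and the parallelogram identity gives $a\ge S+D-o_P(L)$.

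Let $D'=\min(D,a-S)$, so that $D'=D-o_P(L)$. If $D'\ge0$, then

$$\frac{Da}S\ge\frac{D'(S+D')}S\ge3D'-S .$$

If $D'<0$, the inequality $Da/S\ge3D'-S$ is trivial. With (10), this gives

$$(3D-S)/L\le\sigma^2+o_P(1).\tag{11}$$

**Taking Expectations.** The variables $\langle\theta,Y\rangle^2$, over all $n$ and all unit $\theta$, are uniformly integrable. To see this, split each copy into a bounded centered part and a centered part of small variance. The first part gives sums with bounded fourth moments, and the second gives sums with small second moments.

By averaging, $|P_{M_-}Y|^2/L$ is uniformly integrable. So is $D/L$, because $2D\le|P_{M_-}Y|^2+|P_{M_-}(m_t+Z')|^2$ and these two terms have the same law. Thus (11) implies $\mathbb E(3D-S)\le\sigma^2L+o(L)$.

Let $\Gamma_t=\mathbb E|m_{t+s}-m_t|^2$. The replicas are conditionally independent with mean $m_{t+s}-m_t$. By (2),

$$\mathbb ED\ge\tfrac12(L\bar v_{t+1}-\Gamma_t),\qquad \mathbb ES\le\tfrac12(L\bar v_{t+1}+\Gamma_t)+Cs .$$

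Therefore $\bar v_{t+1}\le\sigma^2+2\Gamma_t/L+o(1)$. Orthogonality of martingale increments gives $\sum_t\Gamma_t\le s\,\mathbb E|Y|^2\le Csn$, so the average of $\Gamma_t/L$ tends to zero. The remaining indices satisfy $\bar v_t\le C$. Hence $\limsup N^{-1}\sum_t\bar v_t\le\sigma^2+C\eta$, and we let $\eta\to0$. ∎

### 5.2 Proof of Proposition 2

The first inequality follows from (1). For the second, we view the reservoirs as a Markov chain. To obtain $K_{j+1}$, remove a uniform direction from $K_j$ and add $L_{j+1}-L_j+1$ unused coordinates. Given an infinite supply of i.i.d. coordinates, this makes sense for any *profile* of positive integers with $|L_{j+1}-L_j|\le1$. For a subspace $K$, let

$$\Phi(K)=\mathbb E\big|Y-\mathbb E[Y\mid P_{K^\perp}Y]\big|^2 .$$

This quantity is unchanged by relabeling coordinates or appending unused ones. We have $\Phi(K_t)=\mathbb E[|\xi_t|^2\mid g_{<t}]$, so $\mathbb E\Phi(K_t)=L_t\bar v_t$. Since all conditional laws are well-conditioned, $c\le\bar v_t\le C$ and $|\bar h_t|\le C$, and (6) holds.

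**The Reservoir Forgets its Past.** Call two subspaces *adjacent* if they have the same dimension and their sum has at most one more dimension. For fixed $t$, put

$$a_s=\exp\Big(-\frac12\sum_{s<j<t}\frac1{L_j}\Big).$$

**Lemma 3.** *If two values of $K_{s+1}$ are adjacent, the corresponding conditional expectations of $\Phi(K_t)$ differ by at most $Ca_s$.*

*Proof.* We first show that, for unit vectors $\theta,\theta'$ in a subspace $M$,

$$|\Phi(M\ominus\theta)-\Phi(M\ominus\theta')|\le C|\theta-\theta'|.\tag{12}$$

Condition on $P_{M^\perp}Y$, and let $\xi$ be $Y$ minus its conditional mean. Put

$$\Pi=\operatorname{span}(\theta,\theta'),\qquad \zeta=\mathbb E[\xi\mid P_\Pi\xi],\qquad \psi(y)=\mathbb E[\xi\mid\langle\theta,\xi\rangle=y].$$

The vector $\zeta$ is a centered $C$-Lipschitz function of at most two coordinates, so $\mathbb E|\zeta|^2\le C$. By orthogonality and optimality of conditional expectations,

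$$\Phi(M\ominus\theta)=\Phi(M\ominus\Pi)+\mathbb E|\zeta-\psi(\langle\theta,\xi\rangle)|^2,$$

$$\Phi(M\ominus\theta')\le\Phi(M\ominus\Pi)+\mathbb E|\zeta-\psi(\langle\theta',\xi\rangle)|^2 .$$

Since $\psi$ is $C$-Lipschitz, the two $L^2$ norms on the right differ by at most $C|\theta-\theta'|$. Both are bounded by $C$. Exchanging $\theta$ and $\theta'$ proves (12).

Two distinct adjacent subspaces are exchanged by a reflection $R=I-2zz^\top$, where $z$ is a unit vector in their sum. This reflection fixes every coordinate added later. So if $(K_j)$ is the chain started from one subspace, then $(RK_j)$ is the chain started from the other. At each step,

$$\mathbb E|P_{K_{j+1}}z|^2=(1-1/L_j)\,\mathbb E|P_{K_j}z|^2,$$

and hence $\mathbb E|P_{K_t}z|\le a_s$.

If $z\in K_t$, then $RK_t=K_t$. Otherwise, $K_t$ and $RK_t$ are hyperplanes in $K_t+\mathbb Rz$, with unit normals $\theta$ and $-R\theta$ satisfying $|\theta+R\theta|=2|P_{K_t}z|$. Equation (12) concludes the proof. ∎

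As usual for contracting Markov chains [13], this yields a variance bound. Two choices of $\theta_s$ give adjacent values of $K_{s+1}$, so the martingale decomposition of $\Phi(K_t)$ gives

$$\operatorname{Var}\Phi(K_t)\le C\sum_{s<t}a_s^2.\tag{13}$$

For a constant profile $L$, the sum is at most $CL$. For the profile of Proposition 2, we claim that

$$\sum_{s<t}a_s^2\le CL_t,\qquad\sum_{s<t}|L_{s+1}-L_s|\,a_s\le C\sqrt{L_t}.\tag{14}$$

Indeed, $y_j=\min(j,n+1-j)^{1/3}$ satisfies $L_j=\lceil y_j^2\rceil$ and $|y_{j+1}-y_j|\le2/L_j$. Suppose that $a_s^2>e^{-m}$ for an integer $m\ge1$. Then $|y_j-y_t|\le4m$ for $s\le j\le t$. On this interval, $L_j\le Cm^2L_t$ and $|L_j-L_t|\le Cm^2\sqrt{L_t}$.

It follows that $t-s\le Cm^3L_t$. Since the profile is unimodal, its total variation on $[s,t]$ is at most $Cm^2\sqrt{L_t}$. Summing over the groups $e^{-m}<a_s^2\le e^{1-m}$ proves (14).

**One Step is Gaussian up to $1/L_t$.**

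**Lemma 4.** *For the profile of Proposition 2, and for every constant profile,*

$$0\le\tfrac12\log(2\pi e\,\bar v_t)-\bar h_t\le C/L_t .$$

*Proof.* The left inequality follows from the maximum entropy property of Gaussians and Jensen's inequality. For the right one, we may assume that $L=L_t$ is large. Write $\xi=\xi_t$ and $B=\mathbb E|\xi|^2=L\bar v_t$. With the basis fixed, $\xi$ is a $C$-Lipschitz function of $Y$. The Poincaré inequality, together with (13) and the bounds following it, gives

$$\operatorname{Var}|\xi|^2\le CL.\tag{15}$$

Apply Lemma 2 conditionally on $\mathcal F_{t-1}$, with $s=1$, $Z=\xi$, $M_\pm=K_t$ and $u=\langle g_t,\xi\rangle$. Since $|P_{K_t}g_t|^2$ has mean $L$, Jensen's inequality yields

$$\bar h_t+\tfrac12\log L\ \ge\ \mathbb E[-\log p_G(u)]\ \ge\ \tfrac12\mathbb E\log(4\pi D)+\mathbb E\frac{u^2}{4S}.\tag{16}$$

Let $\psi=\mathbb E[\xi\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$ and $g_t$, it is a centered $C$-Lipschitz function of one well-conditioned scalar. Hence $\mathbb E|\psi|^4\le C$. We also have $\mathbb Eu^2=B$ and $\mathbb Eu^4=3\mathbb E|\xi|^4\le CL^2$. By (15),

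$$4\mathbb E[u^2S]=2\mathbb E|\xi|^4+2\mathbb E[u^2|\psi|^2]\le2B^2+CL .$$

Cauchy–Schwarz then gives

$$\mathbb E\frac{u^2}{4S}\ge\frac{B^2}{2B^2+CL}\ge\frac12-\frac CL.\tag{17}$$

Next, $\mathbb E[D\mid\mathcal F_t]=\frac12(\mathbb E[|\xi|^2\mid\mathcal F_t]-|\psi|^2)$ has mean $B/2-O(1)$ and variance at most $CL$. Given $\mathcal F_t$, the replicas are independent and well-conditioned in dimension $L-1$. The Poincaré inequality gives $\operatorname{Var}(D\mid\mathcal F_t)\le CL$, so $\operatorname{Var}D\le CL$. The bound on their density gives

$$\mathbb P(D\le y\,\mathbb ED)\le(Cy)^{(L-1)/2}\qquad(y>0).$$

Choose $c_1>0$ small enough that $Cc_1\le\frac14$ here. For all $y>0$,

$$y-1-\log y\le C'(y-1)^2+\mathbf 1_{y<c_1}\log(1/y).$$

Take $y=D/\mathbb ED$. The first term on the right has mean $O(1/L)$, and the second has mean $O(2^{-L})$. Thus $\mathbb E\log D\ge\log(B/2)-C/L$. Substituting this bound and (17) into (16) proves the lemma. ∎

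**Comparison with a Constant Reservoir.** Fix $t$. For $1\le s\le t$, let profile $(s)$ be obtained from $L_1,\dots,L_t$ by replacing the first $s$ entries by $L_s$. Profile $(1)$ is the original one, and profile $(t)$ is constant.

Profiles $(s)$ and $(s+1)$ agree if $L_s=L_{s+1}$. Otherwise, their first $s$ entries are constants that differ by one, and we couple the two chains as follows. Start them from nested coordinate subspaces. At each step before $s$, intersect both reservoirs with the orthogonal complement of the same Gaussian vector, and add the same new coordinate. The reservoirs remain nested with codimension one, including after a common $s$-th intersection.

To reach dimension $L_{s+1}$, the smaller reservoir receives the same new coordinates as the larger one, and one more. The two versions of $K_{s+1}$ are therefore adjacent. By Lemma 3, the two values of $\mathbb E\Phi(K_t)$ differ by at most $Ca_s$.

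Let $\bar v_T^{\,L}$ and $\bar h_T^{\,L}$ refer to step $T$ of the constant profile $L$. Summing over $s$ and using (14) gives

$$\big|\bar v_t-\bar v_T^{\,L_t}\big|\le C/\sqrt{L_t}\tag{18}$$

for $T=t$. The same bound holds for every $T\ge t$. Indeed, $L_1=1$, and prefixing the profile by $T-t$ entries equal to $1$ changes neither the law of the final $\Phi$ nor the second sum in (14).

For the constant profile $L$, the space $E_T$ has codimension $L-1$ in $\mathbb R^{T+L-1}$. By (6), the Cesàro means of $\bar h_T^{\,L}$ converge to $h(\nu)$. By Lemma 4, the Cesàro means of $\log(\bar v_T^{\,L}/\sigma^2)$ then have all their limit points in $[0,C/L]$. Since all these variances lie in $[c,C]$, we may take logarithms in (18) and average over $T$. With $z_t=\log(\bar v_t/\sigma^2)$, this gives

$$|z_t|\le C/\sqrt{L_t}.$$

**Summing the Errors.** The chain rule gives $\sum_t\bar h_t=nh(\nu)$, so Lemma 4 implies $\sum_tz_t\le C\sum_t1/L_t$. Consequently,

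$$\sum_t\bar v_t-n\sigma^2=\sigma^2\sum_t(e^{z_t}-1)\le\sigma^2\sum_t(z_t+Cz_t^2)\le C\sum_{t=1}^n\frac1{L_t}\le Cn^{1/3}.\qquad∎$$
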